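\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{times}
\usepackage{clrscode}

\newcommand{\Ex}{\mathbb{E}}

\title{Faster Propagation and Dynamic Reduction\\ for MDD Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  Constraints with no special structure are often stored as
  Multi-Valued Decision Diagrams (MDDs). For an MDD $(V,E)$ on $n$
  variables whose edges may skip variables, Tiedemann, Andersen and
  Pagh maintain generalized arc consistency (GAC) over a root-to-leaf
  path of the search tree in time $O(|E|+n^2\lg\lg n+n^2d_{max})$, and
  keep the MDD reduced in additional expected time $O(|E|\lg|V|)$. We
  improve both bounds on the word RAM. Let $N$ be the sum of the domain
  sizes and let $\delta=2+|E|/|V|$. We maintain GAC and detect domain
  entailment in deterministic time $O(|E|+N)$. Our main result maintains
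  the fully reduced MDD, with edges followed through one array lookup,
  in expected time $O(|E|+N+|V|\,\delta^{1/3}\lg^4\delta\,\lg|V|)$,
  provided that the domain restrictions are independent of the
  algorithm's random choices. This is linear once
  $\delta\ge\lg^{3/2+\varepsilon}|V|$ for a fixed $\varepsilon>0$. For
  bounded $\delta$ the cost of reduction is the same as before. We also
  apply the methods to interval edges and to congruence closure.
\end{abstract}

\section{Introduction}
A constraint solver alternates between branching and removing values
that cannot take part in a solution. When a constraint has no dedicated
propagator, its solutions can be compiled into a Multi-Valued Decision
Diagram (MDD) and propagation carried out on the diagram. Such diagrams
are large, so they should be updated rather than rescanned. The usual
measure of cost is the total work over a root-to-leaf path in the search
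tree.

Two things happen to an MDD along such a path. Edges disappear, so that
values lose their support. Nodes also become equivalent, so that the
diagram can be reduced. Tiedemann, Andersen and Pagh \cite{TAP} gave
incremental algorithms for both. Their reduction algorithm redirects an
edge and rehashes its source whenever the target of the edge is merged
into another node, which can happen about $\lg|V|$ times per edge.

The purpose of this paper is to avoid most of that work. To certify that
the $k$ nodes of a layer are distinct, it is enough to have a decision
tree with $O(k)$ branches that tells them apart. We monitor only the
edges that such a tree tests. The difficulty is that the tree changes
during the search. We show that if it tests the labels in random order,
then it is cheap to repair and few of the changes to the MDD concern it.

Section \ref{subsec:related} states our results and compares them with
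earlier work, and Section \ref{sec:search} fixes the setting. Section
\ref{sec:gac} treats valid domains and entailment. Section
\ref{sec:rows} contains the main technique, a data structure for finding
equal rows in a changing table, and Section \ref{sec:reduce} uses it to
keep an MDD reduced. Section \ref{sec:other} gives two further
applications.

\subsection{Related Work}\label{subsec:related}
Pesant \cite{PESANT} maintains generalized arc consistency (GAC) in
linear time per path on a layered graph in which no edge skips a
variable. Later propagators include those of Cheng and Yap \cite{MDDC},
Gange, Stuckey and Szymanek \cite{GSS}, and Perez and R\'egin
\cite{MDD4R}. For MDDs with \emph{long edges}, which do skip variables,
the bounds in \cite{TAP,REPORT} are $O(|E|+n^2\lg\lg n+n^2d_{max})$ and
$O(|E|+n^2\lg n+nd_{max})$, where $d_{max}$ is the largest domain size.
Skipped variables can also be filled in by the circuit smoothing method
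of Shih et al.\ \cite{SMOOTH}. It is based on semigroup range sums and
increases the size by an inverse Ackermann factor.

A static MDD can be reduced in linear time \cite{PREDUCE}, and Perez and
R\'egin \cite{TUPLES} restore reducedness after tuples are inserted or
deleted. For reduction under domain restrictions we know of no bound
better than the expected $O(|E|\lg|V|)$ of \cite{TAP}. The same
smaller-half argument gives the classical expected $O(m\lg m)$ bound for
congruence closure on terms of total size $m$ \cite{DST,NO}.

Our contributions are as follows. Here $N$ is the sum of the domain
sizes, $\delta=2+|E|/|V|$, and all bounds are for the word RAM.

\begin{itemize}
\item Firstly, we maintain GAC in the presence of long edges, and detect
  domain entailment, in deterministic time $O(|E|+N)$ per path (Theorem
  \ref{thm:gac}). This part combines standard tools: the interval
  decomposition used for range minima \cite{LCA}, in the role that range
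  sums play in \cite{SMOOTH}, and table lookup on small blocks \cite{GT}.

\item Secondly, and this is the main result, we maintain the fully
  reduced MDD in expected time
  \[
    O\bigl(|E|+N+|V|\,\delta^{1/3}\lg^4\delta\,\lg|V|\bigr)
  \]
  per path, for restrictions that are independent of our random choices
  (Theorem \ref{thm:main}). Apart from the term $N$, this is always
  $O(|E|\lg|V|)$, it is $o(|E|\lg|V|)$ when $\delta$ and $|V|$ tend to
  infinity, and it is $O(|E|)$ when $\delta\ge\lg^{3/2+\varepsilon}|V|$.
  It gives no gain for bounded $\delta$, as in binary decision diagrams.
  Edges are followed through one array lookup. Section
  \ref{subsec:complexity} shows that direct pointers can force
  $\Omega(|E|\lg|V|)$ updates on inputs where our bound is linear.

\item Thirdly, for edges labelled by intervals of values we improve the
  GAC bound $O(|E|+nd_{max}^3)$ of \cite{TAP} to $O(|E|+N)$, and we obtain
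  the analogue of Theorem \ref{thm:main} for congruence closure.
\end{itemize}

Several ingredients of the main result are borrowed. Merging in rounds
and storing signatures in a trie go back to \cite{DST}. Monitoring only
a witness is the idea behind watched literals \cite{CHAFF}. Our analysis
uses a conditional form of Han's inequality \cite{HAN} and Owen's
integral for the Shapley value \cite{OWEN}, both derived below in the
form we need.

\subsection{Notation}
The variables are $x_1,\ldots,x_n$. The current domain $D_i$ of $x_i$ is
initially $\{1,\ldots,d_i\}$, and $N=\sum_i d_i$. We write $[w]$ for
$\{1,\ldots,w\}$ and $\lg$ for the binary logarithm.

\begin{definition}[MDD]
  An MDD is a directed multigraph $(V,E)$ in which every node $u$ has a
  layer $l(u)\in[n+1]$. It has a distinguished \emph{root}, and its only
  node in layer $n+1$ is the \emph{terminal}. An edge from $u$ to $c$
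  satisfies $l(u)<l(c)$, has a label in $[d_{l(u)}]$, and \emph{skips} the
  layers strictly between $l(u)$ and $l(c)$. Every non-terminal node $u$
  has $\deg(u)\ge1$ outgoing edges, and their labels are distinct.
\end{definition}

A node $u$ defines a function $F_u:D_1\times\cdots\times D_n\to\{0,1\}$.
Its value is $1$ iff we reach the terminal by starting at $u$ and leaving
each node $q$ along the edge labelled with the value of $x_{l(q)}$. The
\emph{solutions} are the tuples on which $F_{root}$ is $1$. A value
$v\in D_i$ has \emph{support} if some solution has $x_i=v$, and GAC holds
if every value has support. The constraint is \emph{domain entailed} if
every tuple in $D_1\times\cdots\times D_n$ is a solution.

\begin{definition}[Fully reduced MDD]
  An MDD is fully reduced for the current domains if all its labels lie
  in those domains, no two nodes of one layer have the same set of
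  (label, target) pairs, and no node of a layer $i$ has $|D_i|$ edges to
  a single target.
\end{definition}

We use the standard canonicity property \cite{BRYANT,TAP}. Distinct nodes
of a fully reduced MDD define distinct functions, and the part reachable
from the root is determined by $F_{root}$ up to the names of the nodes.

\section{The search setting}\label{sec:search}
We use the interface of \cite{TAP}. A root-to-leaf path consists of an
initialization followed by calls to \proc{Remove}, each of which deletes
a nonempty set of values from the current domains. Assigning a variable
is a special case. The initialization and each call is a \emph{step}. In
a step the constraint either fails, which ends the path, or deletes all
values without support. To backtrack we undo memory writes from a stack.
This costs no more than making them. Our time bounds include
initialization, and our space bounds exclude the stack.

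The machine is a word RAM with words of $\Omega(\lg(|E|+N))$ bits.
Dictionaries use universal hashing \cite{CW}, so that an operation on a
key of $\ell$ words takes expected time $O(\ell)$. The hash functions are
chosen independently of everything else and affect only the running time.

In the randomized bounds the sequence of calls is assumed independent of
the algorithm's random choices. This holds for any solver whose decisions
depend on our constraint only through the domains, failure, entailment
and the reduced MDD up to renaming, since none of these depends on the
random choices.

\section{Calculating valid domains in linear time}\label{sec:gac}

\subsection{Deleting intervals and points}
A long edge supports every value in an interval of layers, so we need to
know when a layer ceases to be covered by such intervals. Part (b) of the
following lemma is used only in Section \ref{sec:other}.

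\begin{lemma}\label{lem:intervals}
  Given $m$ intervals in $[M]$, each of the following online tasks can be
  performed deterministically in total time and space $O(m+M)$.
  \begin{enumerate}
  \item[(a)] Intervals are deleted. Report each point as soon as no
    remaining interval contains it.
  \item[(b)] Points are deleted. Report each interval as soon as it
    contains no remaining point.
  \end{enumerate}
\end{lemma}
\begin{proof}
  We may assume that $M$ exceeds a suitable constant. Cut $[M]$ into
  blocks of length $b_1=\lceil\lg M\rceil$ and each block into sub-blocks
  of length $b_2=\lceil\lg b_1\rceil$, allowing the last one to be shorter
  in each case. A \emph{piece} is a point, a prefix or suffix of a block
  or sub-block, a run of $2^a$ consecutive blocks, or a run of $2^a$
  consecutive sub-blocks within one block. The number of pieces is
  $O(M+(M/b_1)\lg M+(M/b_2)\lg b_1)=O(M)$.

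  Every piece other than a point is the union of two shorter pieces, which
  we call its children. An input interval that is not contained in one
  sub-block is the union of a suffix, a prefix and at most two possibly
  overlapping runs. These are its children, and they are found in constant
  time with a table of logarithms. This gives an acyclic graph of size
  $O(m+M)$. For (a), discard a piece when all its parents are gone. A point
  then survives iff one of the remaining intervals in the graph contains
  it. For (b), discard a piece or interval when all its children are gone.
  With counters, either process takes linear total time.

  The other input intervals lie inside sub-blocks. Group equal ones by
  radix sort. A set of intervals in a sub-block is a mask of $b_2^2$ bits,
  and a set of its points is a mask of $b_2$ bits. Since
  $2^{O(b_2^2)}=M^{o(1)}$, all the following operations on masks can be
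  tabulated in time $O(M)$.

  For (a), count the remaining copies in each group and keep the mask of
  nonempty groups. One lookup gives the points they cover. A point is
  reported when it is covered neither here nor in the graph. For (b), one
  lookup turns the mask of remaining points into the mask of empty
  intervals, which we intersect with the mask of input intervals. The rank
  of a bit in the latter mask locates its group. In both cases the bits
  that changed are listed in constant time each. \qed
\end{proof}

\subsection{Long edges and domain entailment}
Add an unlabelled edge from a new node in layer $0$ to the root, so that
the layers before the root are also skipped by an edge. Call an edge or
node \emph{valid} if it lies on a path from the new node to the terminal
whose labels are all in the current domains. As in \cite{PESANT,TAP}, we
delete the edges that carry a removed value, and then repeatedly delete
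the edges at any node of layers $1,\ldots,n$ that has no incoming or no
outgoing edge. Exactly the valid edges remain.

\begin{theorem}\label{thm:gac}
  Over a root-to-leaf path, GAC can be maintained and domain entailment
  detected for an MDD with long edges in deterministic time and space
  $O(|E|+N)$.
\end{theorem}
\begin{proof}
  Each edge is deleted at most once, at constant cost. The constraint
  fails iff a domain is empty or the added edge is deleted. Otherwise a
  value $v\in D_i$ has support iff some valid edge leaves layer $i$ with
  label $v$, or some valid edge skips layer $i$. We track the first
  condition with a counter per value and the second with Lemma
  \ref{lem:intervals}(a). When layer $i$ becomes uncovered we scan its
  $d_i$ counters once, and from then on we remove a value when its counter
  reaches zero. No valid edge carries a value removed in this way, so
  these removals trigger nothing further.

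  The constraint is entailed iff every valid node in a layer $i\in[n]$ has
  $|D_i|$ valid outgoing edges. If this holds, every tuple leads from the
  root to the terminal. If a valid node $u$ of layer $i$ lacks a valid edge
  for $v\in D_i$, then a tuple that leads to $u$ and has $x_i=v$ is not a
  solution. So it suffices to compare the number of valid labelled edges
  with $\sum_i|D_i|\,k_i$, where $k_i$ is the number of valid nodes in
  layer $i$. Both numbers are updated in constant time per deletion. \qed
\end{proof}

\section{Finding equal rows in a changing table}\label{sec:rows}
We now isolate the problem behind dynamic reduction. Rows will correspond
to the nodes of a layer, and columns to groups of labels.

A table has $k$ rows and $w$ columns. Each cell holds a nonempty string
called its \emph{symbol}. Initially the symbols in each column are
distinct. They change in rounds $t=1,\ldots,T$, subject to the following
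conditions.
\begin{enumerate}
\item[(T1)] Two cells of one column that hold equal symbols continue to
  hold equal symbols in all later rounds.
\item[(T2)] The symbol in cell $(u,a)$ always has length at most
  $\ell(u,a)$. A cell can be read or \emph{watched} in time proportional
  to the length of its symbol. This also pays for ending the watch.
\item[(T3)] Cell $(u,a)$ changes only in rounds belonging to a set
  $\Theta(u,a)$ of size at most $L\,\ell(u,a)$.
\end{enumerate}
In each round the data structure is notified of the watched cells that
changed, and of no others. It must report pairs of rows so that the pairs
reported so far generate the relation of being equal in every column.

We assume that $\ell$, $\Theta$ and the partition of the rows by each
column in each round are fixed in advance. They need not be known to the
data structure, and the symbols themselves may depend on its earlier
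reports. Put $\lambda_u=\max_a\ell(u,a)$.

\subsection{A trie in random order}
Choose a uniformly random order $\pi_1,\ldots,\pi_w$ of the columns. We
store the uncompressed trie of the rows in this order. Its \emph{vertices}
at depth $j$ are the classes of rows that agree on $\pi_1,\ldots,\pi_j$.
It begins as $k$ paths below a common root, and no vertex is created
later. A vertex $z$ stores its parent, its children, its number of rows
$|z|$, and one row $r(z)\in z$ that is fixed for its lifetime. If $z$ has
depth $j\ge1$, its symbol is that of the cell $(r(z),\pi_j)$.

A reference-counted dictionary assigns integer \emph{codes} to the symbols
we have stored, with equal codes for equal symbols only. To \emph{open} a
vertex $y$, we read and watch the cell of each child $z$, and enter $z$ in
a dictionary $Q$ under the key $(y,\mathit{code}(z))$. To \emph{close} $y$
we undo this. Between rounds, a vertex is open iff it has at least two
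children. The procedures are shown in Figure \ref{fig:code}.

\begin{figure}[t]
\begin{codebox}
\Procname{$\proc{Update}()$}
\li \For each depth $j$ that has notified vertices, deepest first
\li \Do take all notified vertices of depth $j$ out of $Q$
\li     \For each such vertex $z$, with parent $y$
\li     \Do read and watch its cell again, and renew its code
\li         $\proc{Attach}(y,z)$
        \End
\li     close those of their parents that now have one child
    \End
\end{codebox}
\begin{codebox}
\Procname{$\proc{Attach}(y,z)$}
\li \If $Q$ has a vertex $z'$ under the key $(y,\mathit{code}(z))$
\li \Then $z\gets\proc{Merge}(z,z')$
    \End
\li make $z$ the child of $y$ stored under this key
\end{codebox}
\begin{codebox}
\Procname{$\proc{Merge}(y,y')$}
\li exchange $y$ and $y'$ if $|y|<|y'|$
\li \If $y$ has depth $w$
\li \Then report the pair $(r(y),r(y'))$
\li \Else open $y$ and $y'$, unless they are open already
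\li     \For each child $z$ of $y'$
\li     \Do detach $z$ from $y'$ and $Q$, and call $\proc{Attach}(y,z)$
        \End
\li     close $y$ if it has one child
    \End
\li add $|y'|$ to $|y|$, destroy $y'$ and end its watch
\li \Return $y$
\end{codebox}
\caption{\proc{Update} is called in each round that has a notification.
  It finds siblings whose symbols have become equal, and \proc{Merge}
  combines their subtries.}
\label{fig:code}
\end{figure}

For correctness, imagine that the columns receive their new symbols one at
a time, from $\pi_w$ back to $\pi_1$. The invariant is that after depth $j$
has been treated, we have the trie of the table in which
$\pi_j,\ldots,\pi_w$ are new and the other columns are old. By (T1),
replacing column $\pi_j$ can only identify siblings at depth $j$ and merge
their subtries. Every vertex that has a sibling is watched, so
\proc{Update} finds all these identifications. The resulting calls to
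\proc{Merge} use only the columns after $\pi_j$, whose codes are already
current. So the invariant holds, and at the end of the round the leaves are
the classes of equal rows.

Two costs need a real argument. One is the notifications. The other is the
\emph{moves}, by which we mean the calls to \proc{Attach} made from
\proc{Merge} that find no vertex $z'$.

\subsection{Counting moves}
The smaller-half argument bounds the moves by $k\lg k$ at each depth. The
random order lets us divide this by the depth.

\begin{lemma}\label{lem:moves}
  The expected total number of moves is $O(k\lg k\,\lg 2w)$.
\end{lemma}
\begin{proof}
  Fix $j\in[w]$. We count the moves of vertices of depth $j$. If column
  $\pi_j$ splits a vertex $y$ of depth $j-1$ into parts of sizes $n_c$, put
  $\gamma(y)=\sum_c n_c\ln(|y|/n_c)$. Let $\Gamma\ge0$ be the sum of
  $\gamma(y)$ over the vertices of depth $j-1$. In each round $\Gamma$
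  changes first when column $\pi_j$ is replaced, and afterwards through
  merges at depth $j-1$.

  \emph{Merges pay for the moves.} Consider a merge of $y'$ into $y$ at
  depth $j-1$. Let $n'_c$ and $n_c$ be their numbers of rows with symbol $c$
  in column $\pi_j$, and let $\mu_c=(n'_c+n_c)/(|y'|+|y|)$. The increase in
  $\Gamma$ is
  \[
    \sum_c n'_c\ln\frac{n'_c}{|y'|\mu_c}+\sum_c n_c\ln\frac{n_c}{|y|\mu_c}
    =\sum_c\psi(n'_c,|y'|\mu_c)+\sum_c\psi(n_c,|y|\mu_c),
  \]
  where $\psi(\alpha,\beta)=\alpha\ln(\alpha/\beta)-\alpha+\beta\ge0$. The
  moves correspond to the symbols with $n'_c\ge1$ and $n_c=0$. For such a
  symbol, with $\theta=|y'|/(|y'|+|y|)\le1/2$, we have
  \[
    \psi(n'_c,|y'|\mu_c)=n'_c\bigl(\ln(1/\theta)-1+\theta\bigr)
    \ge\ln2-\tfrac12>\tfrac16 .
  \]
  So the number of moves is at most six times the total increase of
  $\Gamma$. This increase is at most the total decrease plus the final
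  value.

  \emph{The decreases telescope.} For a uniformly random row, let $X_a^t$
  be its class in column $a$ after round $t$, and write $X_S^t$ for the
  tuple $(X_a^t)_{a\in S}$. Let $X_a^{T+1}$ be constant. By (T1), $X_a^t$
  is a function of $X_a^{t-1}$. Let $H$ denote entropy with natural
  logarithms. Put $S=\{\pi_1,\ldots,\pi_j\}$ and $a=\pi_j$. Replacing
  column $a$ in round $t$ decreases $\Gamma/k$ by
  \[
    H(X_a^{t-1}\mid X_{S\setminus a}^{t-1})
    -H(X_a^{t}\mid X_{S\setminus a}^{t-1})
    =H(X_a^{t-1}\mid X_{S\setminus a}^{t-1},X_a^t)=:\eta_t(S,a).
  \]
  The final value of $\Gamma/k$ is $\eta_{T+1}(S,a)$. Hence there are at
  most $6k\sum_{t=1}^{T+1}\eta_t(S,a)$ moves at depth $j$.

  Now fix the set $S$ and let $S_{<a}=\{a'\in S:a'<a\}$. The pair
  $(X_{S_{<a}}^{t-1},X_S^t)$ is a function of
  $(X_{S\setminus a}^{t-1},X_a^t)$. Conditioning does not increase entropy,
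  so the chain rule gives
  \begin{align*}
    \sum_{a\in S}\eta_t(S,a)
    &\le\sum_{a\in S}H(X_a^{t-1}\mid X_{S_{<a}}^{t-1},X_S^t)\\
    &=H(X_S^{t-1}\mid X_S^t)=H(X_S^{t-1})-H(X_S^t).
  \end{align*}
  The sum over $t$ is at most $H(X_S^0)=\ln k$. Given $S$, the column
  $\pi_j$ is uniform in $S$. The expected number of moves at depth $j$ is
  therefore at most $(6k\ln k)/j$, and we sum over $j$. \qed
\end{proof}

\subsection{Counting notifications}
Let $B_a$ be the set of columns that precede $a$ in the random order. A
function $f:2^{[w]}\to\{0,1\}$ is \emph{monotone} if $f(S)\le f(S')$
whenever $S\subseteq S'$. We say that $a$ is \emph{pivotal} for $f$ if
$f(B_a)=0$ and $f(B_a\cup\{a\})=1$. The probability $\phi_a(f)$ of this
event is the Shapley value of $a$. At most one column is pivotal for a
monotone $f$, so $\sum_a\phi_a(f)\le1$.

Notifications will correspond to pivotal columns. However, the function
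changes over time, and each column might change just when it is most likely
to be pivotal. The next lemma limits this effect.

\begin{lemma}\label{lem:pivot}
  Let $g_0\ge g_1\ge\cdots$ be monotone functions $2^{[w]}\to\{0,1\}$, and
  for each $a\in[w]$ let $\Theta_a$ be a set of at most $K$ indices. Then
  \[
    \sum_{a\in[w]}\ \sum_{t\in\Theta_a}\phi_a(g_t)=O(K\,w^{1/3}\lg 2w).
  \]
\end{lemma}
\begin{proof}
  Assume $w\ge3$. Split the sum into $K$ sums with at most one term for each
  $a$. In one such sum, use the zero function for the missing terms and
  renumber the columns so that their functions are in decreasing order. It
  remains to show that $\sum_a\phi_a(f_a)=O(w^{1/3}\ln w)$ for monotone
  functions $f_1\ge\cdots\ge f_w$. Put $f_j=0$ for $j>w$ and
  $s=\lceil w^{2/3}/\ln w\rceil$.

  We first shift the indices. Since
  \[
    \sum_{r=1}^{s}\sum_a\phi_a(f_{a+r})\le\sum_{j=1}^{w}\sum_a\phi_a(f_j)\le w,
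  \]
  some $r\in[s]$ satisfies $\sum_a\phi_a(f_{a+r})\le w/s$.

  Next we bound the effect of the shift. Generate the order by giving each
  column an independent uniform number in $[0,1]$. If $a$ receives $p$, then
  $B_a$ contains each other column independently with probability $p$. Let
  $S$ contain every column independently with probability $p$. Put
  $\xi_a=1-p$ if $a\in S$ and $\xi_a=-p$ otherwise. For monotone $f$,
  \[
    \phi_a(f)=\int_0^1\Ex_p[f(S\cup\{a\})-f(S\setminus\{a\})]\,dp
    =\int_0^1\frac{\Ex_p[f(S)\,\xi_a]}{p(1-p)}\,dp .
  \]
  For fixed $S$ the sequence $f_1(S),f_2(S),\ldots$ consists of ones followed
  by zeros. So $f_a(S)-f_{a+r}(S)$ is $1$ on an interval of at most $s$
  indices $a$ and is $0$ elsewhere. It follows that
  \[
    \sum_a\bigl(\phi_a(f_a)-\phi_a(f_{a+r})\bigr)
    \le\int_0^1\frac{M(p)}{p(1-p)}\,dp,\qquad
    M(p)=\Ex_p\max_I\sum_{a\in I}\xi_a ,
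  \]
  where $I$ ranges over the intervals in $[w]$ of length at most $s$,
  including the empty one. There are at most $w^2$ of them.

  By Hoeffding's lemma \cite{HOEFFDING},
  $\Ex_p\exp(\beta\sum_{a\in I}\xi_a)\le\exp(\beta^2s/8)$ for every
  $\beta>0$. Jensen's inequality gives $M(p)\le(2\ln w)/\beta+\beta s/8$,
  and the best $\beta$ gives $M(p)\le\sqrt{s\ln w}$. We also have
  $M(p)\le\sum_a\Ex_p\max(\xi_a,0)=wp(1-p)$. Use the first bound on
  $[1/w,1-1/w]$ and the second elsewhere. The integral is then at most
  $2+2\ln w\sqrt{s\ln w}$, and
  \[
    \sum_a\phi_a(f_a)\le w/s+2+2\sqrt{s}\,\ln^{3/2}w=O(w^{1/3}\ln w),
  \]
  as required. \qed
\end{proof}

\subsection{Complexity}
\begin{lemma}\label{lem:table}
  Under the assumptions of this section, equal rows can be reported using
  space $O(\sum_{u,a}\ell(u,a))$ and total expected time
  \[
    O\Bigl(\sum_{u,a}\ell(u,a)+k\lg k\,\lg 2w
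    +L\,w^{1/3}\lg^2(2w)\sum_u\lambda_u(\lambda_u+\lg 2w)\Bigr).
  \]
\end{lemma}
\begin{proof}
  Each non-root vertex has its own cell, which gives the space bound and
  the cost of initialization. Each call to \proc{Merge} destroys one of
  these $kw$ vertices. Each call to \proc{Attach} leads to a merge, is a
  move, or is due to a notification. Moves are counted by Lemma
  \ref{lem:moves}. It remains to pay for openings, which also pay for
  closings, and for notifications.

  \emph{Openings.} A closed vertex $y$ of depth $j-1$ has one child. All its
  rows thus share one symbol in column $\pi_j$, and opening it costs
  $O(\ell(u,\pi_j))$ for any $u\in y$ we choose. For the first opening we
  choose $u=r(y)$. Before any later opening, $y$ was closed because two
  vertices attached to it were merged. We choose $u=r(z)$, where $z$ is the
  vertex destroyed in the last such merge. Each cell is charged at most
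  twice, so the total is $O(\sum_{u,a}\ell(u,a))$.

  \emph{Notifications.} Suppose that a vertex $z$ of depth $j$ is notified
  in round $t$, and let $a=\pi_j$. We regard $z$ as the set of rows it had
  before the round. These rows share their old symbol in column $a$, and by
  (T1) also their new one. Thus $t\in\Theta(u,a)$ for every $u\in z$.
  Including the sorting by depth, the notification costs
  $O(\lambda_u+\lg 2w)$ for every $u\in z$. We give each $u\in z$ a share
  $1/|z|$ of it.

  Fix $u$. For $q\ge1$, let $g_t^q(S)=1$ iff at most $q$ rows, $u$ included,
  agree with $u$ on $S$ after round $t$. These functions are monotone, and
  $g_0^q\ge g_1^q\ge\cdots$ by (T1). A notified vertex $z\ni u$ has a
  sibling, so it is smaller than its parent. Hence $a$ is pivotal for
  $g_{t-1}^{q}$ with $q=|z|$. By Lemma \ref{lem:pivot}, the expected number
  of shares of size $1/q$ that $u$ receives is
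  $O(L\lambda_uw^{1/3}\lg 2w)$. Summing over $q\le w$ with weights $1/q$
  gives $O(L\lambda_uw^{1/3}\lg^2 2w)$. The row receives at most
  $wL\lambda_u$ shares altogether, so those with $q>w$ add at most
  $L\lambda_u$. Multiplying by $\lambda_u+\lg 2w$ and summing over $u$
  gives the last term of the bound. \qed
\end{proof}

\section{Maintaining the reduced MDD}\label{sec:reduce}
In each step we first run the algorithm of Theorem \ref{thm:gac}. If it does
not fail, we bring the reduced MDD up to date for the resulting domains. The
original edges are never redirected, and $\deg(u)$ always denotes the
original out-degree.

\subsection{Reducing in rounds}\label{subsec:rounds}
Call an edge \emph{active} if its label is in the current domain and its
target is the terminal or has an active outgoing edge. An edge to $c$ with
a label in the domain is thus active iff $F_c\ne0$. With counters, the lists
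of active edges are maintained in total time $O(|E|+N)$. They are updated
at the start of each step.

We keep a partition of $V$ into \emph{classes}, initially singletons. An
array gives the name of the class of each node. When two classes are united,
the members of the smaller one take the name of the larger, and the old name
is never used again. This costs $O(|V|\lg|V|)$ in total. Each class also
records a \emph{leader}, a member whose layer is largest. The
\emph{signature} of a node is the set of pairs (label, class name of the
target) over its active edges. We use two rules.
\begin{enumerate}
\item[(R1)] Two nodes of one layer with equal signatures are put in the same
  class.
\item[(R2)] A node of layer $i$ with $|D_i|$ active edges, all leading into
  one class, is put in that class.
\end{enumerate}
A \emph{round} first evaluates the rules on the present partition and then
performs all the unions they call for. A step ends with the first round that
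changes nothing, so a path has $O(|V|+N)$ rounds. By induction, the partition
and the active edges in each round are determined by the calls to
\proc{Remove}. Random choices can affect only names and leaders.

The \emph{quotient} has a node for each class whose leader $u$ has $F_u\ne0$.
This node has the layer and the active edges of the leader, with each target
replaced by its class. An edge of the quotient is thus followed by one lookup
in the array of names.

\begin{lemma}\label{lem:quotient}
  Nodes in one class always define the same function. At the end of each
  step, the part of the quotient reachable from the class of the root is the
  fully reduced MDD of the constraint for the current domains.
\end{lemma}
\begin{proof}
  Both rules unite only nodes with equal functions, and equality is preserved
  when the domains shrink. An edge from a leader leads to a class whose leader
  is in a later layer, so the quotient is layered. By induction from the
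  terminal, each class defines in the quotient the same function as its
  members.

  At the end of a step, two leaders in one layer have different signatures by
  (R1). No leader satisfies the condition of (R2), since its class would then
  contain a node of a later layer. So the quotient is fully reduced. \qed
\end{proof}

To \emph{watch an edge} we flag it and enter it in a list belonging to the
class of its target. The watcher is notified if the edge becomes inactive or
if that class loses its name. In the second case the list is emptied, at a
cost charged to the creation of its entries. The name of a node's class
changes between two rounds only if the size of the class at least doubles.
Each edge therefore has a set of at most
\[
  L=1+\lg|V|
\]
\emph{critical rounds}: the round in which it is first inactive, and those in
which the class of its target is at least twice as large as in the round
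before. It causes notifications only in these rounds, and they do not depend
on any random choice.

\subsection{Detecting equal signatures}
A table with one column per label could be much larger than the MDD. We
therefore group the nodes by degree and hash the labels into columns. Give
each label $v$ of layer $i$ an independent uniform number
$h_i(v)\in\{0,\ldots,2^{\lceil\lg d_i\rceil}-1\}$.

For $w=1,2,4,\ldots$, the table $T_{i,w}$ has $w$ columns and a row for each
node $u$ of layer $i$ with $\deg(u)>w/2$. Tables without rows are omitted.
Label $v$ belongs to column $1+(h_i(v)\bmod w)$. The widths of the tables
containing $u$ sum to less than $4\deg(u)$.

At first all cells of row $u$ hold a symbol of length one that is private to
$u$. The row \emph{enters} $T_{i,w}$ in the first round in which $u$ has at
most $w$ active edges. From then on, cell $(u,a)$ keeps a linked list, sorted
by label, of the active edges of $u$ whose labels belong to column $a$. Its
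symbol is the corresponding sequence of pairs (label, class name of the
target), followed by an end marker. The names are looked up only when the
cell is read. To watch a cell we watch its edges, or wait for the entry of
the row if it has not yet entered. We run Lemma \ref{lem:table} on every
table.

\begin{lemma}\label{lem:r1}
  Over a path, rule (R1) can be evaluated in total expected time
  \[
    O\Bigl(|E|+N+L\sum_{u}\deg(u)^{1/3}\lg^4(2\deg(u))\Bigr),
  \]
  where the sum is over the non-terminal nodes.
\end{lemma}
\begin{proof}
  Two equal rows of a table have both entered and have equal signatures.
  Conversely, suppose that two nodes of layer $i$ have the same signature, of
  size $g$. Let $w$ be the least power of two with $w\ge\max(g,1)$. Both nodes
  are rows of $T_{i,w}$, both have entered, and the rows are equal. So the
  reports generate exactly the unions of (R1).

  To verify (T1), consider equal cells of two rows in one column. Both rows
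  have entered. The cells contain the same labels, and for each label the two
  targets are in one class. The targets stay in one class and by Lemma
  \ref{lem:quotient} keep equal functions. So the two edges become inactive
  together, if at all, and the cells stay equal.

  Let $\ell(u,a)$ be one plus the number of edges in the cell at entry, or one
  if the row never enters. Then (T2) holds and $\sum_a\ell(u,a)\le2w$. Let
  $\Theta(u,a)$ consist of the round of entry and the critical rounds of those
  edges. Then (T3) holds. Once the numbers $h_i(v)$ are fixed, so are $\ell$,
  $\Theta$ and all the column partitions, and Lemma \ref{lem:table} applies.

  At entry, at most $w$ edges fall independently and uniformly into $w$
  columns. Which edges these are does not depend on $h_i$. Hence
  $\Pr[\lambda_u>s]\le w/s!$ for integers $s\ge1$, and
  $\Ex[\lambda_u^2]=O(\lg^2 2w)$. The expected cost of $T_{i,w}$ is therefore
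  $O(w+L\,w^{1/3}\lg^4 2w)$ per row. After one initial radix sort of all edges
  by label, building the lists of a row and deleting inactive edges from them
  costs a further $O(w)$. Summing over the powers of two $w<2\deg(u)$ and over
  $u$ gives the bound. \qed
\end{proof}

\subsection{Detecting nodes that can be skipped}
For (R2), put the edges of each node $u$ in an independent random order. Keep
a pointer $e$ to the first active edge, and a pointer $e'$ to the first active
edge whose target is in a different class from that of $e$. Both edges are
watched. On a notification we advance $e$ and then $e'$ as needed, and watch
the resulting edges.

If $e$ exists and $e'$ does not, we call $u$ \emph{uniform}. It stays uniform
as long as it has an active edge. Uniform nodes are kept in buckets indexed by
layer and number of active edges. In each round, after these updates, we empty
the bucket $(i,|D_i|)$ of every layer $i$ whose domain or buckets have changed.
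Each node taken out is reported together with one of its active targets. It is
not considered again, since all its active targets stay in its class.

\begin{lemma}\label{lem:r2}
  Over a path, rule (R2) can be evaluated in total expected time
  \[
    O\Bigl(|E|+N+L\sum_u\deg(u)^{1/3}\lg(2\deg(u))\Bigr).
  \]
\end{lemma}
\begin{proof}
  Fix $u$. For a set $S$ of its edges, let $g_t(S)=1$ iff $S$ contains an edge
  that is active in round $t$. Let $g'_t(S)=1$ iff $S$ contains two active
  edges with targets in different classes. Both functions are monotone in $S$
  and nonincreasing in $t$. The edges $e$ and $e'$ are the pivotal elements of
  $g_t$ and $g'_t$.

  Consequently both pointers move only forwards, at total cost $O(\deg(u))$,
  and they remain correct as long as neither edge causes a notification. A
  notification in round $t$ comes from an edge that was pivotal in round $t-1$
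  and for which $t$ is critical. By Lemma \ref{lem:pivot}, the expected number
  of notifications is $O(L\deg(u)^{1/3}\lg(2\deg(u)))$. The buckets cost $O(1)$
  per node, per edge that becomes inactive, and per removed value. \qed
\end{proof}

\subsection{Complexity of the reduction}\label{subsec:complexity}
\begin{theorem}\label{thm:main}
  Let $\delta=2+|E|/|V|$. Consider a root-to-leaf path whose calls to
  \proc{Remove} are independent of the algorithm's random choices. Along it one
  can maintain GAC, detect domain entailment and maintain the fully reduced MDD
  for the current domains, using space $O(|E|+N)$ and total expected time $O(B)$,
  where
  \[
    B=|E|+N+|V|\,\delta^{1/3}\lg^4\delta\,\lg|V| .
  \]
  The output is always correct. After each step the edges leaving a node of the
  reduced MDD can be listed, with their targets, in constant time each. For every
  fixed $\varepsilon>0$ we have $B=O(|E|+N+|V|\lg^{3/2+\varepsilon}|V|)$.
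\end{theorem}
\begin{proof}
  We may assume $|V|\ge2$. Correctness follows from Theorem \ref{thm:gac} and
  Lemma \ref{lem:quotient}. The lengths $\ell(u,a)$ sum to $O(|E|)$ over all
  tables, which gives the space bound.

  The function $\rho(x)=x^{1/3}\lg^4(2x)$ satisfies
  $\rho(x)=O(\rho(\delta)(1+x/\delta))$ for $x\ge1$. Since
  $\sum_u\deg(u)=|E|\le\delta|V|$, we get
  $\sum_u\rho(\deg(u))=O(|V|\rho(\delta))$. The time bound now follows from
  Theorem \ref{thm:gac}, Lemmas \ref{lem:r1} and \ref{lem:r2}, and the cost
  $O(|V|\lg|V|)$ of renaming.

  For the last claim, put $\delta_0=2+\lg^{3/2+\varepsilon}|V|$. For all
  $x\ge\delta_0$ we have $\rho(x)\lg|V|=O(x)$. As $\rho$ is increasing, it
  follows that $\rho(\delta)\lg|V|=O(\delta+\delta_0)$, and we multiply by
  $|V|$. \qed
\end{proof}

\subsubsection{Direct pointers are slower.}
Let $K=2^b$ and let $A_1,\ldots,A_K$ be the subsets of $[b]$. On the domains
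$[K]$, $[2K]$ and $[b+1]$, consider the constraint
\[
  x_2=K+x_1\quad\text{or}\quad
  \bigl(x_2\le K\text{ and }x_3\in A_{x_2}\cup\{b+1\}\bigr).
\]
Its reduced MDD has $2K+1$ nodes and $\Theta(K^2)$ edges, so Theorem
\ref{thm:main} gives expected time $O(|E|)$. Remove $1,\ldots,b$ from $D_3$, one
per step. The $K$ nodes of layer $2$ stay distinct, and their $K^2$ edges with
labels at most $K$ stay evenly spread over their targets. In every step these
targets merge in pairs. An algorithm that keeps a direct pointer in each edge,
as that of \cite{TAP} does, must therefore rewrite at least
$bK^2/2=\Omega(|E|\lg|V|)$ pointers.

\subsubsection{Working on the smaller diagram.}
One reason to reduce is to make the rest of the search cheaper. Our structure
keeps the original nodes, but occasional rebuilding gives this benefit too.

\begin{corollary}\label{cor:rebuild}
  Under the assumptions of Theorem \ref{thm:main}, the algorithm can be modified
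  so that for every search node, the expected time spent on the rest of a path
  through it is $O(B')$. Here $B'$ is the value of $B$ for the reduced MDD and
  the domains at that search node.
\end{corollary}
\begin{proof}
  We first track the size of the reduced MDD. The functions of the valid nodes in
  $V$ are exactly those obtained from $F_{root}$ by fixing the first variables to
  a prefix of a solution. The same is true of the reachable nodes of the quotient.
  Distinct nodes of the quotient have distinct functions, so a class is reachable
  iff it contains a valid node. By counting the valid members of each class, we
  maintain the numbers of reachable nodes and edges in constant time per deletion
  or union.

  Let $B_0$ be the value of $B$ at the last initialization. When a step ends with
  $B'\le B_0/2$, copy the reduced MDD, renumber the remaining values through a
  translation array, and initialize again. At the end of every step we then have
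  $B_0<2B'$. The remaining expected cost is $O(B_0+B_0/2+\cdots)=O(B')$.

  In this test we evaluate $B$ with its three arguments rounded up to powers of
  two, which changes only constants. The arguments never grow, so there are
  $O(\lg 2B_0)$ evaluations between initializations, and they cost $O(B_0)$ in
  total. \qed
\end{proof}

\section{Application to related problems}\label{sec:other}

\subsection{Edges labelled by intervals}
Suppose that each edge carries an interval of values, with disjoint intervals on
the edges leaving a node, as in the Case DAGs considered in \cite{TAP}. An interval
edge counts once in $|E|$, and long edges are allowed.

\begin{corollary}
  Over a root-to-leaf path, GAC can be maintained on an MDD with interval edges in
  deterministic time and space $O(|E|+N)$.
\end{corollary}
\begin{proof}
  Follow the first paragraph of the proof of Theorem \ref{thm:gac}, with two
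  instances of Lemma \ref{lem:intervals} on the values and labels of each layer.
  Part (b) reports the edges whose intervals have lost all their values, and these
  edges are deleted. Part (a) reports the values that lie in the interval of no
  valid edge, and replaces the counters. A layer $i$ with $m_i$ outgoing edges
  costs $O(m_i+d_i)$. \qed
\end{proof}

\subsection{Congruence closure}
Consider $k$ ground terms, closed under taking subterms and given as a graph with
$m$ argument positions in total. Equations between these terms arrive one at a
time. We must maintain the least equivalence relation on the terms that contains
the equations and identifies $f(u_1,\ldots,u_w)$ with $f(u'_1,\ldots,u'_w)$ whenever
it identifies every $u_a$ with $u'_a$.

\begin{corollary}
  Let $\delta=2+m/k$. For a sequence of $q$ equations that is independent of the
  algorithm's random choices, the congruence closure can be maintained with
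  constant-time equivalence queries in total expected time
  $O(m+q+k\,\delta^{1/3}\lg^3\delta\,\lg 2k)$.
\end{corollary}
\begin{proof}
  Keep classes and work in rounds as in Section \ref{subsec:rounds}. Each function
  symbol of arity $w\ge1$ has a table with $w$ columns, whose rows are its
  applications. From the first round on, cell $(u,a)$ holds the class name of the
  $a$th argument of $u$. Conditions (T1)--(T3) hold with $\ell=1$ and $L=1+\lg k$,
  and the partition in each round is determined by the equations. By Lemma
  \ref{lem:table}, a term of arity $w$ costs $O(w+L\,w^{1/3}\lg^3 2w)$ in
  expectation. We sum over the terms as in Theorem \ref{thm:main}. \qed
\end{proof}

\section{Conclusion}
On the word RAM, GAC for an MDD with long edges or interval edges costs linear time
per search path. For restrictions independent of the random choices, an ordinary
MDD can also be kept fully reduced in linear expected time when its average
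out-degree is at least $\lg^{3/2+\varepsilon}|V|$. We leave open whether time
$O(|E|+N+|V|\lg|V|)$ is possible for all degrees, whether randomization is needed,
and whether the factor $\lg|V|$ can be lowered for binary decision diagrams.

\end{document}
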